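# Learning Loss of a Mixed Multiple-Access Channel without Erasure Flags

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver observes the modulo-two sum of two binary inputs through one of two ports, and an unknown state decides which port is better. When the ports erase, learning the state is known to have bounded expected cost. We study ports that flip bits, with known crossover probabilities $0<p<p'\le1/2$, one sample per use, free switching, and no feedback. At any fixed error probability in $(0,1)$, the logarithm of the largest code size falls short of its value for an informed receiver by at least $(1+\rho^2)^{-1}\ln n$ and at most $\ln n$, up to $o(\ln n)$, where $\rho=1-2p$. The usual third-order term $+\frac12\ln n$ therefore becomes negative. Our bounds on the coefficient of the loss meet at $1$ as $p\to1/2$, and at $1/2$ as $p\to0$ with $p'$ fixed. Its value at fixed $p$ is left open. The coefficient for pilot-assisted selection is determined exactly and diverges as $p'\to p$. The uniform upper bound uses a causal rule that evaluates one Boolean function, with high accuracy, on both ports at once. If the state flips with a small probability $\delta$ per use, the sum capacity falls by $\Theta(\sqrt{\delta\ln(1/\delta)})$, against $O(\delta\ln(1/\delta))$ when informative flags are supplied.

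## 1. Introduction

A code operating near capacity makes the output of a binary symmetric channel look nearly uniform. It does the same to every noisier binary symmetric channel. A receiver choosing between two such channels thus finds little evidence in the data. Nor can it wait for the decoder, because its choice determines the samples on which decoding rests. Meng [1] studies a mixed multiple-access channel that avoids this difficulty. Its two ports are erasure channels, and the erasure flags reveal the better port whatever is sent. The posterior port rule, which is Feldman's rule for the two-armed bandit [2], then loses a bounded expected number of message equations. We ask how much learning costs when the ports flip bits, so that all evidence must come from redundancy in the code.

The benchmark is the expansion of Polyanskiy, Poor, and Verdú [3] for the binary symmetric channel, whose third-order term is $\frac12\ln n$. Polyanskiy and Verdú [4] quantify how close the output of a good code is to the capacity-achieving law. Weinberger and Merhav [5] study exponents for identifying a channel from an unknown codeword, with a receiver that does not control its observations. Yavas [6] gives achievability bounds with logarithmic exploration terms for selection among Gaussian channels of unknown variance, using feedback and variable-length codes. In our problem the parameters are known and there is no feedback. Either port would reveal the state if the input were known, so the cost comes from ignorance of the message.

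The main result is that this cost is logarithmic, with a coefficient in a universal range. Let the crossover probabilities be $0<p<p'\le1/2$, put $\rho=1-2p$, and fix an error probability in $(0,1)$. If $\Lambda_n$ is the number of nats lost at blocklength $n$ relative to an informed receiver, then

$$
\frac1{1+\rho^2}\le\liminf_{n\to\infty}\frac{\Lambda_n}{\ln n}\le\limsup_{n\to\infty}\frac{\Lambda_n}{\ln n}\le1. \tag{1}
$$

The lower bound covers all codes and all causal policies. Neither endpoint of the range $[1/2,1]$ can be improved uniformly over the ports. We do not determine the coefficient for a fixed pair of ports.

Pilots can be worse by an arbitrarily large factor. The scheme behind the upper bound instead gives a slight bias to a recursively defined Boolean function of the output. The receiver evaluates this function on one port by a decision tree and assigns every position skipped by the tree to the other port. Those positions almost determine the function there too, so the same redundancy tests both ports. Finally, we let the state evolve, an extension proposed in [1], and show that the missing flags then affect capacity itself.

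## 2. Channel Model and Learning Loss

### 2.1. Ports, resources, and error criterion

Two senders hold independent uniform messages from sets of sizes $M_1$ and $M_2$. We write bits as signs, so the modulo-two sum of their symbols is the product $X_t=X_{1t}X_{2t}$. A fair state $H\in\{0,1\}$, independent of the messages, is drawn once per block and disclosed to nobody. The receiver chooses a port $S_t\in\{0,1\}$ from its past observations and obtains $Y_t\in\{\pm1\}$ through the memoryless kernel

$$
W_{\rho_t}(y\mid x)=\frac{1+\rho_txy}{2},\qquad
\rho_t=\begin{cases}\rho,&S_t=H,\\ \tau\rho,&S_t\ne H.\end{cases}
$$

Here $\rho=1-2p$ and $\tau\rho=1-2p'$ are known, with $0<\rho<1$ and $0\le\tau<1$. As in [1], there is one sample per use, switching is free, and the senders receive no feedback. The error probability refers to the message pair and is averaged over messages, state, and noise. Any receiver randomness can be fixed at a best value, so we take policies to be deterministic.

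Information is measured in nats. Put $q=1-p$ and

$$
\varphi(a)=\frac{1+a}2\ln(1+a)+\frac{1-a}2\ln(1-a)=\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)}.
$$

With $\Phi$ the standard normal distribution function and $0<\varepsilon<1$, let

$$
C=\varphi(\rho),\quad \Delta=C-\varphi(\tau\rho),\quad V=pq\ln^2(q/p),\quad A_n=nC+\sqrt{nV}\,\Phi^{-1}(\varepsilon).
$$

A receiver that knows $H$ can read the good port and simulate any policy by adding flips. Its largest value of $\ln M_1M_2$ at error $\varepsilon$ is $A_n+\frac12\ln n+O(1)$ [3, Theorem 52].

**Definition 1 (Learning loss).** The loss of a length-$n$ code and causal policy with error at most $\varepsilon$ is $A_n+\frac12\ln n-\ln M_1M_2$. The least possible loss is denoted by $\Lambda_n$.

In particular, $\Lambda_n$ is bounded below. Implied constants may depend on $p,p'$, and $\varepsilon$.

### 2.2. The redundancy of a prefix

Let $X^m$ have a law $\mu$, independently of $H$. Write $U$ for the uniform law on $\{\pm1\}^m$ and $\langle a,b\rangle=\mathbb E_U[ab]$. The noise operator $T_r$ multiplies each monomial of degree $j$ by $r^j$.

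Let $Z^m$ be the output obtained by always reading the good port, and put $a_t=\mathbb E[Z_t\mid Z^{t-1}]\in[-\rho,\rho]$. The density of $Z^m$ relative to $U$ and its *redundancy* are

$$
f(z)=\sum_x\mu(x)\prod_{t=1}^m(1+\rho x_tz_t),\qquad
D=\mathbb E_U[f\ln f]=\sum_{t=1}^m\mathbb E\varphi(a_t).
$$

We couple the actual record to $Z^m$ by taking $Y_t=Z_t$ when $S_t=H$ and passing $Z_t$ through $W_\tau$ otherwise.

For a policy $s_t(y^{t-1})$, let $\tau_{ht}$ equal $1$ if $s_t(y^{t-1})=h$ and $\tau$ otherwise. Define the averaging operators

$$
(K_ha)(y)=\sum_z a(z)\prod_{t=1}^m\frac{1+\tau_{ht}y_tz_t}{2},\qquad h\in\{0,1\}.
$$

Under $H=h$, the record has density $F_h=K_hf$. If $N$ counts the reads of the bad port, then

$$
L:=mC-I(X^m;Y^m\mid H)=\Delta\,\mathbb EN+\mathbb E\ln F_H(Y^m)\ge\max\{\Delta\,\mathbb EN,\ D\}. \tag{2}
$$

The equality holds because $\ln(1+\rho_tX_tY_t)$ has conditional mean $\varphi(\rho_t)$. The term $\mathbb E\ln F_H$ is an average of divergences and is nonnegative. Data processing gives $I(X^m;Y^m\mid H)\le I(X^m;Z^m)=mC-D$. The same argument applies when $H$ is replaced by a state sequence independent of the input.

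## 3. The Cost of Learning under Any Causal Policy

### 3.1. Overlap of the two record laws

The least average error in guessing $H$ from $Y^m$ is $\Omega/2$, where $\Omega=\mathbb E_U\min\{F_0,F_1\}$. The following identity bounds this error without reference to the policy. It plays the part that the affinity recursion plays in [1].

**Proposition 2 (Policy-independent overlap).** *For every causal policy and all functions $a,b$,*

$$
\langle K_0a,K_1b\rangle=\langle a,T_\tau b\rangle. \tag{3}
$$

*Consequently, for every input law,*

$$
\mathbb E_U\sqrt f\le\sqrt\Omega\,\Bigl(1+\tfrac12\ln\tfrac1\Omega\Bigr). \tag{4}
$$

*Proof.* Whichever port is selected, $\tau_{0t}\tau_{1t}=\tau$. Hence

$$
\frac12\sum_{y_t}\frac{1+\tau_{0t}y_tz_t}{2}\cdot\frac{1+\tau_{1t}y_tz'_t}{2}=\frac{1+\tau z_tz'_t}{4}.
$$

The right side does not depend on $y^{t-1}$. Summing over $y_m,y_{m-1},\ldots,y_1$ in that order proves (3).

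For $u>0$, take $a=\min\{f,u\}$. Then $0\le K_ha\le\min\{F_h,u\}$, so $(K_0a)(K_1a)\le u\min\{F_0,F_1\}$. Since $T_\tau$ has nonnegative eigenvalues,

$$
u\,\Omega\ge\langle a,T_\tau a\rangle\ge(\mathbb E_Ua)^2.
$$

Also $\mathbb E_Ua\le\min\{u,1\}$. The formula $\sqrt x=\frac14\int_0^\infty\min\{x,u\}u^{-3/2}\,du$ now gives

$$
\mathbb E_U\sqrt f\le\frac14\int_0^\infty\min\{\sqrt\Omega,\,u^{1/2},\,u^{-1/2}\}\frac{du}{u},
$$

and the right side equals that of (4). ∎

### 3.2. Affinity and redundancy of a noisy output

Jensen's inequality gives $\mathbb E_U\sqrt f\ge e^{-D/2}$ for any density. Channel noise improves this exponent. We prove the improvement by a symbol-by-symbol coupling, in the manner of Marton [7].

Suppose that $\widehat Y_t$ is generated from $Z_t$ by a channel chosen as a function of $\mathcal F_{t-1}=(Z^{t-1},\widehat Y^{t-1})$. Given $Z^{t-1}$, the sequence $\widehat Y^{t-1}$ is then independent of $(X^m,Z_t)$. Let $Q$ be the law of $\widehat Y^m$. Let $P$ be the output law for input $\mu$ and any correlations $\rho_t(y^{t-1})$. Then

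$$
D(Q\|P)\le\sum_{t=1}^m\mathbb E\,D\bigl(P_{\widehat Y_t\mid X^m,\mathcal F_{t-1}}\,\big\|\,W_{\rho_t(\widehat Y^{t-1})}(\cdot\mid X_t)\bigr). \tag{5}
$$

To see this, adjoin $X^m$ to both laws, apply the chain rule, and use convexity to condition further on $Z^{t-1}$.

**Proposition 3 (Affinity bound).** *For every $m$ and every input law,*

$$
-2\ln\mathbb E_U\sqrt f\le\frac{1+\rho^2}{2}\,D.
$$

*Proof.* Put $\theta=(1+\rho^2)/2$ and

$$
\kappa=\frac\theta{1-\theta}=\frac{p^2+q^2}{2pq}\ge1.
$$

Condition on $\mathcal F_{t-1}$ and write $a=a_t$. By symmetry assume $a\ge0$. Form $\widehat Y_t$ by changing $Z_t=1$ to $-1$ with probability $r_*=(1-\theta)a/(1+a)$, and leaving $Z_t=-1$ unchanged. The conditional mean of $\widehat Y_t$ is $\theta a$. Convexity and the series for $\varphi$ give

$$
D(Q\|U)\le\sum_t\mathbb E\varphi(\theta a_t)\le\theta^2D.
$$

Next apply (5) with $P=fU$, for which $\rho_t=\rho$. The variable $w=\mathbb P(Z_t=1\mid X_t)$ equals $q$ or $p$, with respective conditional probabilities $(1\pm a/\rho)/2$. Writing $d$ for binary divergence, the conditional $t$-th term of (5) is $\Psi(r_*)$, where $\Psi(r)=\mathbb E\,d((1-r)w\,\|\,w)$. We have $\Psi(0)=\Psi'(0)=0$, and

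$$
\Psi''(r)=\mathbb E\left[\frac{w}{1-r}+\frac{w^2}{1-w+rw}\right]
$$

is convex in $r$. Direct evaluation gives

$$
\Psi''(0)=\frac{p^2+q^2+a}{2pq},\qquad
\Psi''\!\left(\frac a{1+a}\right)=(1+a)^2\,\frac{p^2+q^2+2a+a^2}{2pq+2a+2a^2}.
$$

Both values are at most $\kappa(1+a)^2$, the first because $2(p^2+q^2)\ge1$ and the second because $\kappa\ge1$. By convexity this bound holds on $[0,r_*]$. Therefore

$$
\Psi(r_*)\le\kappa(1-\theta)^2a^2/2\le\kappa(1-\theta)^2\varphi(a),
$$

and $D(Q\|fU)\le\kappa(1-\theta)^2D$. Finally, Jensen's inequality under $Q$ yields

$$
-2\ln\mathbb E_U\sqrt f\le D(Q\|U)+D(Q\|fU)\le[\theta^2+\kappa(1-\theta)^2]D=\theta D.\qquad∎
$$

### 3.3. The coding converse

**Theorem 4 (Logarithmic learning loss).** *For $0<p<p'\le1/2$ and $0<\varepsilon<1$,*

$$
\Lambda_n\ge\frac{\ln n}{1+\rho^2}-O(\ln\ln n).
$$

*Proof.* It suffices to consider codes with error at most $\varepsilon$ and loss $\lambda=O(\ln n)$. Apply Section 2.2 to their first $m=\lfloor\sqrt n/\ln n\rfloor$ symbols. We first show that

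$$
L\le\lambda+O(1). \tag{6}
$$

After time $m$, tell the receiver $H$ and let it read the good port. It can simulate the original receiver and so attain error at most $\varepsilon$. Its information density, conditional on $H$, is $mC-\Xi+G$, where

$$
\Xi=mC-\sum_{t\le m}\ln(1+\rho_tX_tY_t)+\ln F_H(Y^m).
$$

The variable $G$ is independent of $\Xi$ and is a sum of $n'=n-m$ bounded i.i.d. terms of mean $C$ and variance $V$.

We have $\mathbb E\Xi=L$ and $\Xi=\Delta N+\ln F_H-\xi$, where $\xi$ is a sum of $m$ bounded martingale differences. Moreover, $N\le m$, $\ln F_H\le m$, and $\mathbb P(\ln F_H\le-u)\le e^{-u}$ for $u\ge0$. Together with (2), these bounds give $\mathbb EN^2\le mL/\Delta$ and $\mathbb E\ln^2F_H\le m(L+1)+2$. Hence $\mathbb E\Xi^2=O(m(L+1))$.

We use the threshold argument of Verdú and Han [8]. The probability of decoding correctly with information density at most $u$ is at most $e^u/(M_1M_2)$. Taking $u=A_n-\lambda$ gives

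$$
\varepsilon+n^{-1/2}\ge\mathbb P(mC-\Xi+G\le A_n-\lambda).
$$

Let $x_0=\Phi^{-1}(\varepsilon)$. Apply the Berry–Esseen theorem to $G$ and expand $\Phi$ at $x_0$. Since $\sqrt n-\sqrt{n'}=o(1)$,

$$
\mathbb P(mC-\Xi+G\le A_n-\lambda)=\varepsilon+\Phi'(x_0)\frac{\mathbb E\Xi-\lambda}{\sqrt{n'V}}+O\!\left(\frac1{\sqrt n}+\frac{\mathbb E\Xi^2+\lambda^2}{n}\right). \tag{7}
$$

Thus $L-\lambda\le O(1)+O(L/\ln n)$. This first gives $L=O(\ln n)$ and then (6).

Each $S_t$ with $t\le m$ is a guess of $H$ from $Y^m$, so $\mathbb EN\ge m\Omega/2$. By (2) and (6), $\Omega=O(n^{-1/2}\ln^2n)$. The right side of (4) increases with $\Omega\in(0,1]$, and hence $\mathbb E_U\sqrt f=O(n^{-1/4}\ln^2n)$. Proposition 3 yields $D\ge(1+\rho^2)^{-1}\ln n-O(\ln\ln n)$. Finally, $\lambda\ge D-O(1)$ by (2) and (6). ∎

## 4. Training Prefixes and Pilot Selection

### 4.1. From a prefix to a code

A *training prefix* consists of a law $\mu$ on $\{\pm1\}^m$, a causal policy for these $m$ uses, and a final guess of $H$. A coordinate that is deterministic under $\mu$ is a pilot. Let $N'$ count the other coordinates that are read on the bad port.

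**Proposition 5 (Cost of a training prefix).** *Suppose that a training prefix has length $m=O(\ln^2n)$ and redundancy $D$, and that its guess errs with probability $O(n^{-1/2})$. Then*

$$
\Lambda_n\le D+O(1+\mathbb EN').
$$

*This loss is achievable for every division of the payload between the senders.*

*Proof.* We adapt the random-coding union bound of [3]. Label the senders so that $M_1\ge M_2$. Each codeword of sender 1 has a prefix drawn from $\mu$, and sender 2 sends $+1$ during the prefix. All later symbols are independent and uniform. After time $m$, the receiver reads the guessed port. It decodes by maximizing

$$
\jmath(x,y)=\sum_t\ln(1+\rho x_ty_t),
$$

with ties counted as errors.

Let $G$ be the score that the transmitted suffix would receive on the good port. As before, it is an i.i.d. sum independent of the prefix. By Berry–Esseen, $G$ lies in any unit interval with probability $O(n^{-1/2})$. Summation over such intervals gives a constant $c$ with

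$$
\mathbb E[e^{-G}\mathbf 1\{G\ge u\}]\le c\,n^{-1/2}e^{-u}\qquad\text{for all }u. \tag{8}
$$

The left side is also the probability that a uniform suffix scores at least $u$ against any fixed output.

A competing pair with a different first message has an independent prefix $\bar X^m\sim\mu$, and $\mathbb E e^{\jmath(\bar X^m,y^m)}=f(y^m)$. Given the transmitted and received words, it therefore causes an error with probability at most $c\,n^{-1/2}f(Y^m)e^{-\jmath(X^n,Y^n)}$.

Suppose that the port is guessed correctly. Competitors with the same first message then contribute at most $\mathbb E\min\{1,M_2e^{-G}\}$. This is exponentially small because $\ln M_2\le nC/2+o(n)$.

Now put $\Xi=mC-\jmath(X^m,Y^m)+\ln f(Y^m)$. If $\ln M_1M_2\le A_n+\frac12\ln n-\lambda-\ln c$, the ensemble error is at most

$$
\mathbb E\min\{1,e^{A_n-\lambda-mC+\Xi-G}\}+O(n^{-1/2})\le\mathbb P(mC-\Xi+G\le A_n-\lambda)+O(n^{-1/2}),
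$$

where the inequality uses (8) again. Since $|\Xi|=O(m)$, expansion (7) shows that $\lambda=\mathbb E\Xi+O(1)$ makes the error at most $\varepsilon$.

With $Z^m$ in place of $Y^m$, the mean of $\Xi$ would be $D$. Pilot coordinates cancel in $\jmath-\ln f$, and changing any other output changes this difference by at most $2\ln(q/p)$. Thus $\mathbb E\Xi\le D+O(\mathbb EN')$. Some pair of codebooks performs as well as the ensemble. ∎

### 4.2. Pilots and flags

A *pilot-assisted protocol* starts with $\ell$ known symbols, reads them by any causal rule, and then selects one port for the rest of the block. Its performance is governed by the Chernoff information

$$
E_{\rm Ch}=-\min_{0\le s\le1}\ln\bigl[p^s(p')^{1-s}+q^s(1-p')^{1-s}\bigr].
$$

For comparison we also consider a *flagged channel*. There each read additionally returns a binary flag, drawn independently of the inputs and bit flips. The probability that the flag equals one takes two distinct known values in $(0,1)$, according to whether the port is good or bad.

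**Proposition 6 (Pilots and flags).** *The least loss of a pilot-assisted protocol is*

$$
\left(\frac{C}{2E_{\rm Ch}}+o(1)\right)\ln n.
$$

*On the flagged channel, the least loss over causal policies is $O(1)$.*

*Proof.* Reading $\ell=\lceil\ln n/(2E_{\rm Ch})\rceil$ pilots on one port gives a guess with error at most $e^{-\ell E_{\rm Ch}}\le n^{-1/2}$. Proposition 5 applies with $D=\ell C$ and $N'=0$.

Conversely, consider an optimal pilot-assisted protocol, whose loss $\lambda$ is therefore $O(\ln n)$. With $m=\lfloor\sqrt n/\ln n\rfloor$, equations (2) and (6) give $\min\{\ell,m\}C\le\lambda+O(1)$, so $\ell=O(\ln n)$. They also bound the probability of selecting the wrong port by $O(\ln n)/(m-\ell)$. Hayashi [9, Corollary 2] shows that the least average error in distinguishing two strictly positive finite channels with $\ell$ adaptive inputs is $e^{-\ell E+o(\ell)}$, where $E$ is the largest Chernoff information of a single input. Here the input is the port and $E=E_{\rm Ch}$. Hence $\ell\ge(1-o(1))\ln n/(2E_{\rm Ch})$.

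On the flagged channel, take $\mu=U$ and $m=\lceil\ln^2n\rceil$. The posterior rule on the flags satisfies $\mathbb P(S_t\ne H)\le\gamma_0^{t-1}/2$, where $\gamma_0<1$ is the affinity of the two flag laws [1, Section 5.2]. The proof of Proposition 5 applies unchanged, with $D=0$ and $\mathbb EN'=O(1)$. ∎

### 4.3. Biased parities

When the good port is nearly noiseless, a slight bias of fixed composition nearly attains the converse. This is a binary form of superimposed training.

**Proposition 7 (Training with fixed composition).** *For every integer $k\ge1$, $\Lambda_n\le(c_k+o(1))\ln n$, where*

$$
c_k=\frac{\bigl(\sqrt{1-\rho^{2k}}+\sqrt{1-(\tau\rho)^{2k}}\bigr)^2}{2(1-\tau^k)^2}.
$$

*Proof.* Fix $\eta>0$. Use $\ell=\lceil\sqrt{\ln n}\rceil$ pilots to select a tentative port, with error at most $e^{-\ell E_{\rm Ch}}$. Follow them by $b=\lceil\ln^2n\rceil$ groups of $k$ symbols. These are uniform subject to the condition that the group products sum to $\alpha b$. Choose an attainable $\alpha>0$ with

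$$
b\alpha^2\rho^{2k}/2=(1+\eta+o(1))c_k\ln n.
$$

The receiver reads all groups on the tentative port, so $\mathbb EN'=o(1)$.

Given any such input, the sum of the received group products has mean $\alpha br^k$ and variance $b(1-r^{2k})$, where $r\in\{\rho,\tau\rho\}$ is the correlation of that port. Place a threshold between the two means, at the same number $z$ of standard deviations from each. Then $z^2=(1+\eta+o(1))\ln n=o(b)$. Bernstein's inequality bounds both error probabilities by $e^{-(1+o(1))z^2/2}=o(n^{-1/2})$.

A binomial law with $b$ trials and integer mean gives that mean probability at least $1/(b+1)$. The law of the groups is therefore at most $b+1$ times that of independent groups with density $1+\alpha x_1\cdots x_k$. The same domination holds after the channel. Each group product of $Z^m$ has mean $\alpha\rho^k$, so

$$
D\le\ell C+\ln(b+1)+b\varphi(\alpha\rho^k)=(1+\eta+o(1))c_k\ln n.
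$$

Apply Proposition 5 and let $\eta\to0$. ∎

## 5. Testing Both Ports with One Sample per Use

### 5.1. A function that can be read twice

Suppose that $\tau=0$ and that the positions are divided between the ports in advance. For a balanced function $g$ with values $\pm1$, the functions $K_0g$ and $K_1g$ are projections onto disjoint sets of coordinates. Their squared norms add up to at most $1$. A causal division can bring this sum arbitrarily close to $2$. The construction was suggested by the work of Benjamini, Schramm, and Wilson [10] on functions whose evaluation rarely reads any given bit, although we use a different function.

Define the iterated selector $g_d$ on $3^d$ signs by $g_0(y)=y$ and

$$
g_{d+1}(y^{(1)},y^{(2)},y^{(3)})=\frac{1+g_d(y^{(1)})}2\,g_d(y^{(2)})+\frac{1-g_d(y^{(1)})}2\,g_d(y^{(3)}). \tag{9}
$$

Its natural decision tree recursively evaluates the first block and then the block selected by the result. The tree queries positions in increasing order. The *double-reading policy* reads the queried positions on port 0 and all others on port 1, and is therefore causal.

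**Proposition 8 (Double reading).** *Under this policy, $K_0g_d=g_d$. For fixed $0\le\tau<1$, the function $\tilde g_d=K_1g_d$ satisfies, as $d\to\infty$,*

$$
e_d:=\langle\tilde g_d,\tilde g_d\rangle\to1,\qquad
v_d:=\langle g_d,\tilde g_d\rangle=\langle g_d,T_\tau g_d\rangle\to0.
$$

*Proof.* The operator $K_0$ randomizes only the unqueried coordinates. The queried ones determine $g_d$, so $K_0g_d=g_d$. The second expression for $v_d$ follows from (3).

We have $\tilde g_0(y)=\tau y$. At depth $d+1$, let $y'$ be the selected block and $y''$ the unselected one, and put $\zeta=g_d(y^{(1)})\tilde g_d(y^{(1)})$. The block $y''$ is read entirely on port 1. For fixed $y$, the operator $K_1$ averages the three blocks independently, and (9) is multilinear in their values. Hence

$$
g_{d+1}=g_d(y'),\qquad
\tilde g_{d+1}=\frac{1+\zeta}2\,\tilde g_d(y')+\frac{1-\zeta}2\,g_d(y'').
$$

Under $U$, the blocks $y^{(1)},y',y''$ are independent and uniform. By induction, $g_d$ and $\tilde g_d$ have mean zero. Since $\mathbb E\zeta=v_d$ and $\mathbb E\zeta^2=e_d$,

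$$
v_{d+1}=\frac{v_d(1+v_d)}2,\qquad
e_{d+1}=\frac{(1+e_d)^2}{4}-\frac{v_d(1-e_d)}2.
$$

Starting from $v_0=\tau<1$, the sequence $v_d$ tends to zero geometrically. The second recursion gives

$$
\tfrac14(1-e_d)^2\le e_{d+1}-e_d+\tfrac12v_d.
$$

As $0\le e_d\le1$, the series $\sum_d(1-e_d)^2$ converges, and so $e_d\to1$. ∎

### 5.2. A loss independent of the port contrast

Double reading spends many samples on the bad port, and each costs $\Delta$. The receiver therefore resorts to it only after its observations have become atypical.

**Theorem 9 (Uniform bound on the coefficient).** *For $0<p<p'\le1/2$ and $0<\varepsilon<1$,*

$$
\Lambda_n\le(1+o(1))\ln n.
$$

*Proof.* Fix $0<\eta<1/6$. By Proposition 8, choose $d$ so that $g=g_d$ and $\tilde g=\tilde g_d$ satisfy $v_d\le\eta$ and $\mathbb E_U(g-\tilde g)^2\ge2-\eta$.

For small $\alpha\in(0,1)$, the function $1+\alpha T_\rho^{-1}g$ is a probability density on a group of $3^d$ input symbols. Its good-port output has density $1+\alpha g$ and redundancy $\varphi(\alpha)$. Under double reading, the two states give densities $1+\alpha g$ and $1+\alpha\tilde g$. Their affinity is

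$$
\gamma=\mathbb E_U\sqrt{(1+\alpha g)(1+\alpha\tilde g)}=1-\frac{\alpha^2}8\,\mathbb E_U(g-\tilde g)^2+O(\alpha^3).
$$

Fix $\alpha$ small enough that $\gamma\le e^{-(1-\eta)\alpha^2/4}$ and $\varphi(\alpha)\le(1+\eta)\alpha^2/2$.

The prefix consists of $\ell=\lceil\sqrt{\ln n}\rceil$ pilots, which select a tentative port, followed by

$$
b=\left\lceil\frac{2\ln n}{(1-6\eta)\alpha^2}\right\rceil
$$

independent groups. The receiver starts by reading whole groups on the tentative port. Let $\Sigma_j$ be the sum of $g$ over the first $j$ groups read in this way. Let $J$ be the first $j$ with $\Sigma_j<\alpha(j-\eta b)$, or $J=b$ if there is none. The remaining $b-J$ groups are read by the double-reading policy.

If the tentative port is good, the increments of $\Sigma_j$ are independent signs of mean $\alpha$. Hoeffding's inequality then gives $\mathbb P(J<b)\le be^{-\eta^2\alpha^2b/2}$. Therefore

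$$
\mathbb EN'\le3^db\bigl(e^{-\ell E_{\rm Ch}}+be^{-\eta^2\alpha^2b/2}\bigr)=o(1).
$$

If the tentative port is bad, the increments have mean $\alpha\langle g,T_\tau g\rangle\le\alpha\eta$. By Hoeffding's lemma, their exponential moment at $\alpha$ is at most $e^{\alpha^2\eta+\alpha^2/2}$. The event $J=j$ requires $\Sigma_{j-1}\ge\alpha(j-1-\eta b)$, so

$$
\mathbb P_{\rm bad}(J=j)\le\exp\bigl[-(j-1)\alpha^2/2+2\eta\alpha^2b\bigr].
$$

Condition on the pilot outputs and guess $H$ by maximum likelihood from the groups. Under either state, the error is at most the affinity of the two conditional record laws. By Cauchy–Schwarz on the first $j$ groups, the records with $J=j$ contribute at most $\mathbb P_{\rm bad}(J=j)^{1/2}\gamma^{b-j}$ to this affinity. The error is thus at most

$$
\sum_{j=1}^b\mathbb P_{\rm bad}(J=j)^{1/2}\gamma^{b-j}\le2b\,e^{-(1-5\eta)\alpha^2b/4}=o(n^{-1/2}).
$$

The redundancy of the prefix is

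$$
D=\ell C+b\varphi(\alpha)\le\left(\frac{1+\eta}{1-6\eta}+o(1)\right)\ln n.
$$

Apply Proposition 5 and let $\eta\to0$. ∎

### 5.3. Comparison of the coefficients

Theorems 4 and 9 prove (1). Both bounds tend to $1$ as $p\to1/2$, uniformly in $p'\in(p,1/2]$.

For the other limit, fix $p'$ and put $\tau_0=1-2p'$. As $p\to0$, the constant $c_k$ tends to $(1+\tau_0^k)/[2(1-\tau_0^k)]$. Taking $k$ large shows that $\inf_kc_k\to1/2$, which is also the limit of the lower bound. The pilot coefficient, in contrast, diverges as $p'\to p$ because $E_{\rm Ch}\to0$.

Table 1 evaluates these formulas. The entries are asymptotic coefficients and do not describe performance at any particular blocklength.

*Table 1. Coefficients of $\ln n$ in the loss, rounded.*

| $(p,p')$ | Converse $1/(1+\rho^2)$ | Achievable $\min\{1,c_1\}$ | Pilots $C/(2E_{\rm Ch})$ |
|---|---:|---:|---:|
| $(0.001,\,0.5)$ | 0.50 | 0.57 | 0.93 |
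| $(0.01,\,0.5)$ | 0.51 | 0.72 | 1.17 |
| $(0.05,\,0.1)$ | 0.55 | 1 | 53.2 |
| $(0.4,\,0.5)$ | 0.96 | 1 | 1.98 |

## 6. A Slowly Varying State

Now let the state be a stationary binary Markov chain, independent of the messages, that flips with probability $\delta$ at each use. Write $C(\delta)$ for the sum capacity under causal observation and vanishing error. With informative observations, the error of tracking such a chain has order $\delta\ln(1/\delta)$ [11]. Without flags, the senders must keep paying for the evidence, because they do not know when it is needed.

**Theorem 10 (Tracking loss).** *For fixed $0<p<p'\le1/2$, as $\delta\to0$,*

$$
C-C(\delta)=\Theta\bigl(\sqrt{\delta\ln(1/\delta)}\bigr).
$$

*On the flagged channel, the corresponding loss is $O(\delta\ln(1/\delta))$.*

*Proof.* Divide time into windows of length $m=2\lceil\sqrt{\delta^{-1}\ln(1/\delta)}\rceil$, and note that $m\delta\to0$.

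For the converse, condition on all outputs and states before a window, and let $h$ be the last of these states. The inputs in the window have some conditional law $\mu$ and are independent of the later states. We show that the quantity $L$ in (2) is at least a positive constant times $\ln(1/\delta)$, uniformly in $\mu$ and the policy.

Let $P$ be the record law in the window when the state does not change. For $1\le u\le m/2$, let $P_u$ be the law when it changes only at position $u$. The coupling of Section 2.2 and convexity of $\varphi$ give $D(P_u\|U)\le D$. We claim that

$$
D(P_u\|P)\le cD, \tag{10}
$$

where $c$ depends only on $\rho$.

To apply (5), let $\rho_t$ be the correlation that the policy selects after $\widehat Y^{t-1}$ when the state is $h$. Let $b_t$ be the mean of the next output under $P_u$ after that same history. Pass $Z_t$ through $W_{\rho_t/\rho}$, obtaining a sign of conditional mean $a'_t=a_t\rho_t/\rho$. Overwrite it by $\sigma_t=\operatorname{sgn}(b_t-a'_t)$ with probability

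$$
r_t=\frac{|b_t-a'_t|}{1-\sigma_ta'_t}\le\frac{|a_t|+|b_t|}{1-\rho}.
$$

The resulting $\widehat Y_t$ has conditional mean $b_t$, so $\widehat Y^m\sim P_u$. Given also $X^m$, overwriting moves the mean by at most $2r_t$. Bounding divergence by $\chi^2$-divergence, the $t$-th term of (5) is at most

$$
\frac{4\,\mathbb Er_t^2}{1-\rho^2}\le\frac{16\,\mathbb E[\varphi(a_t)+\varphi(b_t)]}{(1-\rho^2)(1-\rho)^2}.
$$

Since $\sum_t\mathbb E\varphi(b_t)=D(P_u\|U)\le D$, summation proves (10).

If $cD\ge\frac18\ln(1/\delta)$, the desired bound follows from $L\ge D$. Otherwise, let $\mathcal A$ be the event that port $1-h$ is read at least $m/4$ times in the second half of the window.

Suppose that $P_u(\mathcal A)\ge1/2$ for some $u$. Data processing gives $D(P_u\|P)\ge\frac12\ln(1/P(\mathcal A))-\ln2$, so $P(\mathcal A)\ge\delta^{1/4}/4$ by (10). False alarms then give

$$
\mathbb EN\ge(1-\delta)^m\delta^{1/4}m/16,
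$$

which exceeds $\ln(1/\delta)$ for small $\delta$. If instead $P_u(\mathcal A)<1/2$ for every $u$, missed changes give

$$
\mathbb EN\ge\frac m2\,\delta(1-\delta)^{m-1}\frac m8\ge\bigl(\tfrac14-o(1)\bigr)\ln(1/\delta).
$$

In both cases, $L\ge\Delta\,\mathbb EN$ gives the desired bound. Now reveal the state sequence to the decoder and apply Fano's inequality and the chain rule over windows. The rate loss is at least a positive constant times $\ln(1/\delta)/m$, which has the stated order.

For achievability, start each window with $\ell=O(\ln(1/\delta))$ pilots, enough to identify a constant state with error at most $\delta$. Keep the selected port until the window ends. Whatever the past, the probability that the window contains a wrongly read data symbol is at most $(m+1)\delta$. By the strong law for martingale differences, the upper limiting fraction of flipped data bits is at most $p+(m+1)\delta$. The flips are independent of the codebooks. Uniform random codebooks with minimum-distance decoding therefore achieve every sum rate below

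$$
(1-\ell/m)\,\varphi\bigl(\rho-2(m+1)\delta\bigr)=C-O(\ell/m+m\delta).
$$

This matches the order of the converse.

On the flagged channel, omit the pilots and select each port by the likelihood ratio of the last $w$ flags, computed as if the state were constant. When it is constant, each flag multiplies the square root of the ratio favoring the wrong state by a factor of conditional mean $\gamma_0$, whichever port is read. Given the history before those flags, the selection therefore errs with probability at most $\gamma_0^w+w\delta$. Take $w=O(\ln(1/\delta))$ with $\gamma_0^w\le\delta$. The preceding coding argument applies, with the strong law used on each residue class modulo $w+1$, and gives loss $O(w\delta)$. ∎

## 7. Conclusion

For binary symmetric ports, causal observation alone does not make learning cheap. An informative flag, however weak, keeps the loss bounded. Without one, the loss lies between $(1+\rho^2)^{-1}\ln n$ and $\ln n$ to leading order, and it reverses the sign of the third-order term. When the state varies slowly, the same need for redundancy raises the capacity loss from $O(\delta\ln(1/\delta))$ to the order of its square root.

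Causal observation also has a use beyond steering toward the better port. By letting received values decide where to look next, the receiver can extract almost all of the same redundancy from both ports. This is optimal in the limit of very noisy ports.

Two questions remain open: whether $\Lambda_n/\ln n$ converges for fixed $p$ and $p'$, and what its limit is. In particular, we do not know whether the limit equals $1$ for all sufficiently noisy ports.
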